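\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\XRep}{\mathcal{X}\!\mathit{Rep}}
\newcommand{\YRep}{\mathcal{Y}\!\mathit{Rep}}
\newcommand{\CRep}{\mathcal{C}\!\mathit{Rep}}
\newcommand{\PRep}{\mathcal{P}\!\mathit{Rep}}
\newcommand{\GRep}{\mathcal{G}\!\mathit{Rep}}
\newcommand{\Ax}[1]{\ensuremath{\mathcal{P}#1}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\at}[1]{\mathit{#1}}

\begin{document}
\title{Locally Acyclic Priorities and the Limits of\\ Prioritized
  Repairing in Relational Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A priority on conflicting facts selects preferred repairs of an
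  inconsistent database. Staworko, Chomicki, and Marcinkowski showed
  that Pareto-, globally-, and completion-optimal repairs satisfy five
  natural axioms if the priority is acyclic. We ask when the axioms
  can be kept for all \emph{locally acyclic} priorities, which exclude
  only cycles among pairwise conflicting facts. For binary denial
  constraints, the three families extend exactly when all conflict
  graphs are perfect, chordal, and block graphs, respectively. For
  functional dependencies, the Pareto-optimal repairs extend exactly
  on the tractable side of the Livshits--Kimelfeld--Roy dichotomy. On
  the other side there is a counterexample with seven facts, and the
  existence of a Pareto-optimal repair is NP-complete. For binary
  denial constraints, a smallest counterexample can be exponentially
  large but not larger, and deciding whether a family extends is
  PSPACE-complete. With four atoms per constraint, the question is
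  undecidable for Pareto-optimal repairs.
\end{abstract}

\section{Introduction}
An inconsistent database usually has many
\emph{repairs}~\cite{ArBeCh99}, and its user seldom finds them equally
plausible. Staworko, Chomicki, and Marcinkowski~\cite{StChMa12} model
the knowledge of the user as a \emph{priority} relation on conflicting
facts. They derive from it three families of preferred repairs: the
Pareto-optimal, the globally-optimal, and the completion-optimal
ones. Each family satisfies five axioms. In particular, a preferred
repair always exists, and additional preferences can only eliminate
repairs.

These results assume that the priority is acyclic, and the cyclic case
is left in~\cite{StChMa12} as a direction for future work. Cycles
appear as soon as different constraints are resolved by different
criteria.

\begin{example}\label{ex:good}
  Let $\at{Name}$ and $\at{Dept}$ be two keys of
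  $\at{Mgr}(\at{Name},\at{Dept},\at{Salary},\at{Year})$, and take
  \begin{align*}
    f_1&=\at{Mgr}(\at{Ann},\at{IT},\$60k,2021),&
    f_2&=\at{Mgr}(\at{Ann},\at{PR},\$50k,2024),\\
    f_3&=\at{Mgr}(\at{Bob},\at{PR},\$60k,2021),&
    f_4&=\at{Mgr}(\at{Bob},\at{IT},\$50k,2024).
  \end{align*}
  Of two facts about one person the user prefers the one with the
  higher salary. Of two facts about one department she prefers the
  more recent one. Then $f_1\succ f_2\succ f_3\succ f_4\succ f_1$.
  Nevertheless, both repairs $\{f_1,f_3\}$ and $\{f_2,f_4\}$ are
  Pareto optimal: no omitted fact is preferred to all the facts it
  would displace. \qed
\end{example}

Other cycles cannot be tolerated. If the facts of a cycle conflict
pairwise, then none of them is a defensible choice among the others. A
priority without such cycles is called \emph{locally acyclic}. For
binary conflicts, this is the weakest possible replacement for
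acyclicity among conditions that survive the deletion of
facts. Whether it suffices depends on the constraints.

\begin{example}\label{ex:bad}
  Take $\at{Emp}(\at{Name},\at{Dept},\at{City})$ with
  $\at{Name}\to\at{Dept}$ and $\at{Dept}\to\at{City}$, and the tuples
  \begin{gather*}
    g_1=(\at{Ann},\at{IT},\at{Oslo}),\quad
    g_2=(\at{Bob},\at{IT},\at{Rome}),\quad
    g_3=(\at{Bob},\at{PR},\at{Lima}),\\
    g_4=(\at{Eve},\at{PR},\at{Bern}),\quad
    g_5=(\at{Eve},\at{IT},\at{Rome}).
  \end{gather*}
  The priority $g_1\succ g_2\succ g_3\succ g_4\succ g_5\succ g_1$
  orients all five conflicts and is locally acyclic. The repair
  $\{g_2,g_4\}$ is ruled out already by the single preference
  $g_1\succ g_2$, and by symmetry every repair is ruled out by a
  single preference. If additional preferences can only eliminate
  repairs, then no repair is left. \qed
\end{example}

In this paper we find the boundary between these two examples. We say
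that a family \emph{extends} under a set of constraints if it can be
defined on all locally acyclic priorities so that the axioms hold and
nothing changes on the acyclic ones. No particular definition is
assumed, so our negative results rule out all of them. Our
contributions are the following.
\begin{itemize}
\item For binary denial constraints, the three families extend if and
  only if all conflict graphs are perfect, chordal, and block graphs,
  respectively (Theorem~\ref{thm:graphs}). The first equivalence is a
  short consequence of known theorems on kernels. The remaining
  results determine which constraints have this property.
\item For functional dependencies, the Pareto-optimal repairs extend
  if and only if the dependencies pass the simplification test of
  Livshits, Kimelfeld, and Roy~\cite{LiKiRo20}, which was devised for
  a different problem. If they pass, total locally acyclic priorities
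  can be repaired in polynomial time. If they fail, there is a
  counterexample with seven facts, and the existence of a
  Pareto-optimal repair is NP-complete (Theorem~\ref{thm:fd}).
\item For binary denial constraints of length $n$, a smallest
  counterexample may need $2^{\Omega(n)}$ facts and never needs more
  than $2^{O(n\log n)}$. Deciding whether a family extends is
  PSPACE-complete (Theorem~\ref{thm:binary}). For Pareto-optimal
  repairs even decidability is not evident, and we derive it from the
  structure theory of shortest odd holes.
\item For denial constraints with four atoms, it is undecidable
  whether the Pareto-optimal repairs extend (Theorem~\ref{thm:four}).
\end{itemize}

Section~\ref{sec:prelim} recalls the framework, and
Section~\ref{sec:cyclic} introduces extensions.
Sections~\ref{sec:fd}, \ref{sec:binary}, and~\ref{sec:four} treat the
three classes of constraints. Related work is discussed in
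Section~\ref{sec:related} and open questions in
Section~\ref{sec:future}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Integrity constraints and repairs}
As in~\cite{StChMa12}, every attribute ranges either over the ordered
rationals or over an infinite set of uninterpreted constants. An
\emph{instance} is a finite set of facts. A \emph{denial constraint}
with $m$ atoms is a sentence
\[
\forall\bar x.\ \neg[R_1(\bar x_1)\land\dots\land R_m(\bar x_m)\land
\varphi(\bar x)],
\]
where $\varphi$ is a Boolean combination of comparisons between
variables and constants. It is \emph{binary} if $m\le2$. Functional
dependencies (FDs) are binary.

Fix a finite set $F$ of denial constraints. The facts matched to the
atoms in a violation form a \emph{conflict}. Two distinct facts of an
instance $I$ are \emph{neighbors} if some conflict in $I$ contains
both. A \emph{repair} of $I$ is a maximal subset containing no
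conflict.

A fact that is a conflict by itself belongs to no repair, and for
binary $F$ we consider only instances without such facts. The
conflicts are then the edges of the \emph{conflict graph} of $I$.

\subsection{Priorities and preferred repairs}
A \emph{priority} on $I$ is an asymmetric relation $\succ$ that
relates only neighbors. Unlike in~\cite{StChMa12}, acyclicity is not
part of the definition. We read $y\succ x$ as ``$y$ \emph{dominates}
$x$.'' A priority is \emph{total} if it relates every two neighbors.

Let $J$ be a repair, and let $X\subseteq J$ and
$Y\subseteq I\setminus J$ be nonempty sets such that
$(J\setminus X)\cup Y$ is consistent. The pair $(X,Y)$ is a
\emph{global improvement} if every $x\in X$ is dominated by some
$y\in Y$. It is a \emph{Pareto improvement} if every $x\in X$ is
dominated by every $y\in Y$. The repairs without such improvements are
\emph{globally optimal} and \emph{Pareto optimal}, and they form the
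sets $\GRep(I,\succ)$ and $\PRep(I,\succ)$. For acyclic $\succ$, the
set $\CRep(I,\succ)$ of \emph{completion-optimal} repairs is the union
of $\GRep(I,\succ')$ over all total acyclic $\succ'$ containing
$\succ$.

On acyclic priorities, each $\XRep\in\{\PRep,\GRep,\CRep\}$ satisfies
the following axioms~\cite{StChMa12}.
\begin{itemize}
\itemsep0pt
\item[\Ax1] $\XRep(I,\succ)$ is nonempty.
\item[\Ax2] If ${\succ_1}\subseteq{\succ_2}$, then
  $\XRep(I,\succ_2)\subseteq\XRep(I,\succ_1)$.
\item[\Ax3] $\XRep(I,\varnothing)$ is the set of all repairs.
\item[\Ax4] If $\succ$ is total, then $|\XRep(I,\succ)|=1$.
\item[\Ax5] $\XRep(I,\succ)$ consists of repairs.
\end{itemize}

In a Pareto improvement we may always take $|Y|=1$. Thus, as observed
in~\cite{StChMa12}, a repair $J$ is Pareto optimal iff for every
$y\in I\setminus J$ some conflict in $J\cup\{y\}$ contains no fact
dominated by $y$. Say that $x$ \emph{blocks} $y$ if they are adjacent
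and $y\not\succ x$. A \emph{kernel} of a graph with a priority is an
independent set that contains a blocker of every other vertex. For
binary constraints, the Pareto-optimal repairs are exactly the kernels
of the conflict graph.

\subsection{Graph classes}
A \emph{hole} is an induced cycle of length at least four, and an
\emph{antihole} is a hole of the complement. A graph is \emph{perfect}
if in every induced subgraph the chromatic number equals the clique
number. It is \emph{chordal} if it has no hole. It is a \emph{block
  graph} if the vertices of every cycle form a clique. Equivalently,
it is chordal and has no induced \emph{diamond}, that is, $K_4$ minus
an edge. Chordal graphs, comparability graphs, and line graphs of
bipartite graphs are perfect. Substituting perfect graphs for the
vertices of a perfect graph gives a perfect graph~\cite{Lo72}. We
write $N(v)$ for the set of vertices adjacent to $v$, and $N[A]$ for
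$A\cup\bigcup_{v\in A}N(v)$.

\begin{fact}[Boros and Gurvich~\cite{BoGu96}]\label{fact:bg}
  A perfect graph with a priority that is acyclic on every clique has
  a kernel.
\end{fact}

\begin{fact}[Strong perfect graph theorem~\cite{CRST06}]\label{fact:spgt}
  A graph is perfect iff it has no odd hole and no odd antihole.
\end{fact}

\section{Cyclic priorities}\label{sec:cyclic}
\begin{definition}[Extension]
  A priority is \emph{locally acyclic} if it is acyclic on every set
  of pairwise neighboring facts. A family
  $\XRep\in\{\PRep,\GRep,\CRep\}$ \emph{extends under $F$} if some
  function $\YRep$, defined for all instances with locally acyclic
  priorities, satisfies \Ax1--\Ax5 and equals $\XRep$ on acyclic
  priorities.
\end{definition}

\begin{definition}[Counterexample]
  Let $\XRep^\cap(I,\succ)$ be the intersection of $\XRep(I,\succ')$
  over all acyclic ${\succ'}\subseteq{\succ}$. A \emph{counterexample}
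  for $\XRep$ is a pair $(I,\succ)$ such that $\succ$ is locally
  acyclic and $\XRep^\cap(I,\succ)=\varnothing$.
\end{definition}

\begin{lemma}\label{lem:ext}
  For every set $F$ of denial constraints the following hold.
  \begin{enumerate}
  \itemsep0pt
  \item[(i)] If $\YRep$ satisfies \Ax2 and is contained in $\XRep$ on
    acyclic priorities, then it is contained in $\XRep^\cap$.
  \item[(ii)] $\XRep$ extends iff it has no counterexample.
  \item[(iii)] $\PRep^\cap=\PRep$ and $\GRep^\cap=\GRep$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part (i) is immediate, and with \Ax1 it gives the \emph{only if}
  part of (ii). For the \emph{if} part, $\XRep^\cap$ equals $\XRep$ on
  acyclic priorities by \Ax2, and it satisfies all axioms except
  possibly \Ax4. For every total priority, keep just one of its
  repairs. This changes nothing on acyclic priorities, and it
  preserves \Ax2 because a total priority is contained in no other.

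  For (iii), an improvement for a subset of $\succ$ is an improvement
  for $\succ$. Conversely, an improvement $(X,Y)$ for $\succ$ is an
  improvement for ${\succ}\cap(Y\times X)$, which is acyclic.
\end{proof}

By (i), a counterexample for $\PRep$ defeats every family that
satisfies \Ax1 and \Ax2 and selects only Pareto-optimal repairs on
acyclic priorities. The same argument shows why local acyclicity is
needed for binary constraints. If an instance consists of the pairwise
conflicting facts of a cycle, then its repairs are singletons, and
none of them is Pareto optimal.

\begin{theorem}\label{thm:graphs}
  Let $F$ be a set of binary denial constraints. Under $F$,
  \begin{enumerate}
  \itemsep0pt
  \item[(i)] $\PRep$ extends iff all conflict graphs are perfect;
  \item[(ii)] $\GRep$ extends iff all conflict graphs are chordal;
  \item[(iii)] $\CRep$ extends iff all conflict graphs are block graphs.
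  \end{enumerate}
  Moreover, a counterexample can be built on the facts of any odd hole
  or odd antihole for $\PRep$, of any hole for $\GRep$, and of any
  hole or diamond for $\CRep$.
\end{theorem}
\begin{proof}
  In each counterexample below, the priority is a single cycle through
  all facts $v_0,\dots,v_{\ell-1}$, and these facts do not form a
  clique. Hence it is locally acyclic. Indices are taken modulo
  $\ell$.

  (i) The \emph{if} part follows from Fact~\ref{fact:bg} and
  Lemma~\ref{lem:ext}. For the converse we use
  Fact~\ref{fact:spgt}. On an odd hole let $v_i\succ v_{i+1}$. A
  kernel contains $v_i$ iff it omits $v_{i-1}$, which is impossible
  for odd $\ell$. On an odd antihole with nonedges $v_iv_{i+1}$, let
  $v_i\succ v_{i+2}$. The repairs are the sets $\{v_i,v_{i+1}\}$, and
  such a set does not block $v_{i-1}$.

  (ii) On a hole let $v_i\succ v_{i+1}$. Every repair $J$ has the
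  global improvement $(J,\{v_{i-1}\mid v_i\in J\})$. Conversely, a
  chordal conflict graph has a kernel $J$ by Fact~\ref{fact:bg}.
  Suppose that $(X,Y)$ is a global improvement of $J$. Every $y\in Y$
  has a blocker in $J$, which lies in $X$ by consistency, and every
  $x\in X$ has a dominator in $Y$. Moving alternately to a blocker and
  to a dominator gives an infinite walk that never immediately
  retraces an edge. So the bipartite graph induced by $X\cup Y$ has a
  cycle, and hence a hole; a contradiction.

  (iii) In a block graph every locally acyclic priority is
  acyclic. Otherwise take a cycle whose facts do not form a clique,
  and let $v_i\succ v_{i+1}$. Removing the pair $(v_{i-1},v_i)$ leaves
  an acyclic priority. In each of its total acyclic extensions $v_i$
  dominates all its neighbors, so $v_i$ belongs to every
  completion-optimal repair. A member of $\CRep^\cap$ would thus
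  contain all the facts, and it would be inconsistent.
\end{proof}

\begin{example}
  The three conditions differ on natural constraints. A temporal key
  forbids two facts with the same key value and overlapping validity
  intervals. Its conflict graphs are the interval graphs, which are
  chordal and include the diamond. So $\GRep$ extends and $\CRep$ does
  not. The constraint that a higher salary never comes with a lower
  tax gives comparability graphs, including the hole of length
  four. So $\PRep$ extends and $\GRep$ does not. \qed
\end{example}

\section{Functional dependencies}\label{sec:fd}
FDs over different relations do not interact, so we consider one
relation with attribute set $U$. We write FDs as $X\to A$ with
$A\notin X$, and $\cl(X)$ is the closure of $X$ under $F$. The
\emph{agree set} of two facts is the set of attributes on which they
are equal. Two facts conflict iff their agree set is not closed.

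Let $F-Z$ be obtained by removing the attributes of $Z$ from the
relation and from all left-hand sides, and dropping the FDs whose
right-hand side is in $Z$. Facts that agree on $Z$ conflict under $F$
iff their projections conflict under $F-Z$. In particular, every
conflict graph of $F-Z$ is a conflict graph of $F$.

\begin{definition}[Simplifiable FDs~\cite{LiKiRo20}]
  A \emph{simplification} replaces a nonempty $F$ by $F-Z$ in one of
  three cases:
  \begin{itemize}
  \itemsep0pt
  \item \emph{common attribute}: $Z=\{A\}$ and every left-hand side
    contains $A$;
  \item \emph{consensus}: $Z=\{A\}$ and $F$ contains $\varnothing\to A$;
  \item \emph{marriage}: $Z=X_1\cup X_2$ for distinct left-hand sides
    with $\cl(X_1)=\cl(X_2)$, and every left-hand side contains $X_1$
    or $X_2$.
  \end{itemize}
  $F$ is \emph{simplifiable} if a sequence of simplifications makes it
  empty.
\end{definition}

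The FDs of Example~\ref{ex:good} are simplifiable, and those of
Example~\ref{ex:bad} are not.

\begin{theorem}\label{thm:fd}
  Let $F$ be a fixed set of FDs.
  \begin{enumerate}
  \itemsep0pt
  \item[(i)] If $F$ is not simplifiable, then $\PRep$ has a
    counterexample with seven facts. Moreover, it is NP-complete to
    decide whether an instance with a total locally acyclic priority
    has a Pareto-optimal repair.
  \item[(ii)] If $F$ is simplifiable, then $\PRep$ extends. Moreover,
    for total locally acyclic priorities a Pareto-optimal repair can
    be constructed in polynomial time.
  \end{enumerate}
\end{theorem}

\subsection{Intractable case}
For a simple graph $H$, let $H^*$ be obtained by replacing every edge
$uv$ with a path $u,p_1,\dots,p_6,v$ through new vertices.

\begin{lemma}\label{lem:embed}
  Suppose that $F$ is not simplifiable. Let $G$ be the cycle $C_7$, or
  $H^*$ for a graph $H$ of maximum degree at most three. An instance
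  with conflict graph $G$ can be constructed in polynomial time.
\end{lemma}
\begin{proof}
  After simplifying as long as possible, we may assume that $F$ is
  nonempty and admits no simplification. Consider the
  inclusion-minimal left-hand sides. None of them is closed, and all
  their proper subsets are closed. If there were only one, the common
  attribute or the consensus case would apply. If there were exactly
  two, with equal closures, the marriage case would apply. This leaves
  two cases.

  In both we give, for every attribute, an equivalence relation on the
  vertices of $G$. The fact of a vertex lists its equivalence classes.

  \emph{Case 1: two minimal left-hand sides have different closures.}
  Name them $X_1,X_2$ so that $X_2\not\subseteq Y$, where
  $Y=\cl(X_1)$. We partition the vertices into induced stars so that
  the remaining edges, called \emph{links}, form a matching. Two
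  leaves of one star are \emph{siblings}; a two-vertex star has one
  leaf. Let $\approx$ be the equivalence generated by links and
  siblings. We need that no edge of a star joins
  $\approx$-equivalent vertices.

  In $C_7$, with vertices $1,\dots,7$, take the stars $\{7,1,2\}$,
  $\{3,4\}$, and $\{5,6\}$. The classes of $\approx$ are $\{1\}$,
  $\{2,3,6,7\}$, and $\{4,5\}$. In $H^*$, take every vertex of $H$
  with its neighbors, and all pairs $\{p_2,p_3\}$ and
  $\{p_4,p_5\}$. The classes are the pairs $\{p_3,p_4\}$ and, for
  every vertex $v$ of $H$, the set $\{v\}$ and the set of vertices at
  distance one or two from $v$. The requirement holds in both graphs.

  Two distinct vertices agree on an attribute $A$ as follows.
  \begin{center}
  \begin{tabular}{ll}
    $A\in X_1\cap X_2$ & always\\
    $A\in X_1\setminus X_2$ & iff they are in the same star\\
    $A\in (Y\setminus X_1)\cap X_2$ & iff they are $\approx$-equivalent\\
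    $A\in (Y\setminus X_1)\setminus X_2$ & iff they are siblings\\
    $A\in X_2\setminus Y$ & iff they are linked\\
    any other $A$ & never
  \end{tabular}
  \end{center}
  The agree set is $X_1$ for an edge of a star and $X_2$ for a
  link. For siblings it is the closed set $Y$. For any other pair it
  is contained in $Y\cap X_2\subsetneq X_2$, and so it is closed. None
  of these sets is $U$, so the facts are distinct, and their conflict
  graph is $G$.

  \emph{Case 2: there are three distinct minimal left-hand sides
    $X_1,X_2,X_3$.} We use a proper edge coloring of $G$ with colors
  $1,2,3$ such that, whenever $\{i,j,k\}=\{1,2,3\}$,
  \begin{itemize}
  \item[$(*)$] two distinct vertices joined both by a path with colors
    in $\{i,j\}$ and by a path with colors in $\{i,k\}$ are joined by
    an edge of color $i$.
  \end{itemize}
  It suffices that the two paths always coincide, since such a path
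  uses only color $i$ and is therefore one edge.

  Color $C_7$ with $1,2,3,1,2,1,3$ in cyclic order. Two different
  paths would be complementary arcs, one containing all edges of color
  $j$ and the other all edges of color $k$. This is impossible, since
  any two colors occur in the cyclic pattern $j,k,j,k$.

  In $H^*$, first give distinct colors to the edges at each vertex of
  $H$. Then complete each seven-edge path so that its first three
  edges have distinct colors. A two-colored path now contains at most
  one vertex of $H$. Two different such paths with the same ends would
  contain a cycle with at most two vertices of $H$, and $H^*$ has no
  such cycle.

  Let two vertices agree on $A$ iff they are joined by a path with
  colors in $\{i\mid A\in X_i\}$. By $(*)$, the ends of an edge of
  color $i$ are not joined by a path avoiding $i$, since they would
  then also be joined by an edge of another color. So their agree set
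  is $X_i$. Again by $(*)$, at most one pair of colors connects two
  nonadjacent vertices. Their agree set is thus contained in some
  $X_i\cap X_j\subsetneq X_i$, and it is closed. Hence the facts are
  distinct, and their conflict graph is $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fd}(i)]
  The counterexample comes from $C_7$ and Theorem~\ref{thm:graphs}.
  Membership in NP is clear.

  A kernel of a digraph is a set that contains a vertex iff it
  contains none of its out-neighbors. Its existence is NP-complete for
  digraphs of total degree at most three~\cite{Fr81}. Replacing an arc
  $u\to v$ with $u\to p\to q\to v$ preserves the answer, because a
  kernel then contains $p$ iff it contains $v$. Doing so once for
  every arc gives an orientation of a simple graph $H$. Further
  replacements give an orientation of $H^*$.

  Realize $H^*$ by Lemma~\ref{lem:embed}, and let $v\succ u$ for every
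  arc $u\to v$. This priority is total, and it is locally acyclic
  because $H^*$ has no triangle. Its Pareto-optimal repairs are the
  kernels of the digraph.
\end{proof}

The number seven cannot be lowered. Under
$\{AB\to C,\ AC\to B,\ BC\to A\}$ on $R(A,B,C)$, two facts conflict
iff they differ in exactly one attribute. Along a hole, consecutive
edges change different attributes, and no attribute changes exactly
once. In a hole of length five every attribute would thus change zero
or two times, which is impossible. By Fact~\ref{fact:spgt}, all
conflict graphs with at most six facts are perfect.

\subsection{Tractable case}
\begin{proof}[Proof of Theorem~\ref{thm:fd}(ii)]
  We use induction on the number of simplifications. For empty $F$
  there are no conflicts. Otherwise let the first simplification
  remove $Z$, and group the facts into \emph{clusters} by their values
  on $Z$. Inside a cluster, the conflicts are those of $F-Z$.

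  Facts of different clusters never conflict in the common attribute
  case, and they always conflict in the consensus case. In the
  marriage case they conflict iff they agree on $X_1$ or on $X_2$. So
  the clusters are the edges of a bipartite graph $B$, and facts of
  different clusters conflict iff the two edges share a node. In the
  three cases $B$ is a matching, a star, and a graph between the
  $X_1$-values and the $X_2$-values.

  The conflict graph therefore arises by substituting perfect graphs
  into the line graph of $B$. It is perfect, and $\PRep$ extends by
  Theorem~\ref{thm:graphs}.

  Now let $\succ$ be total and locally acyclic. Recursively compute a
  kernel $K_e$ of every cluster $e$. For clusters sharing a node,
  write $e\triangleright f$ if some fact of $K_e$ dominates all facts
  of $K_f$. At every node of $B$ this relation is acyclic, since the
  witnesses of a cycle would form a cycle of pairwise conflicting
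  facts. Extend it to a linear order at every node, and compute a
  stable matching $M$~\cite{GaSh62}.

  We claim that $K=\bigcup_{e\in M}K_e$ is a kernel. It is
  independent, and it blocks the other facts of the clusters in
  $M$. Let $y$ lie in a cluster $e\notin M$. By stability, some
  $f\in M$ shares a node with $e$ and $e\triangleright f$
  fails. Suppose that $y$ dominates all of $K_f$. Then $y\notin K_e$,
  so by totality some $x\in K_e$ dominates $y$. For every $z\in K_f$,
  the facts $x,y,z$ conflict pairwise and $x\succ y\succ z$, so
  $x\succ z$. This gives $e\triangleright f$; a contradiction. Hence
  $K_f$ blocks $y$.

  The recursion has depth at most $|U|$, and each level partitions the
  instance. The running time is therefore polynomial.
\end{proof}

The other two families gain nothing under FDs.

\begin{proposition}\label{prop:key}
  Under a nonempty set $F$ of FDs, each of $\GRep$ and $\CRep$ extends
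  iff $F$ is equivalent to one key.
\end{proposition}
\begin{proof}
  Under one key, the conflict graphs are disjoint unions of cliques.
  Otherwise there is a hole of length four. If a minimal left-hand
  side $X$ has $\cl(X)\ne U$, take two pairs of facts, with agree set
  $\cl(X)$ inside each pair and $X$ across the pairs. If not, there
  are two minimal left-hand sides $X_1,X_2$. Take four facts whose
  consecutive agree sets are $X_1,X_2,X_1,X_2$, with agree set
  $X_1\cap X_2$ on the diagonals.
\end{proof}

\section{Binary denial constraints}\label{sec:binary}
In this section the constraints are part of the input. We let $n$ be
the number of symbols in $F$ and its schema.

\begin{theorem}\label{thm:binary}
  For binary denial constraints and each
  $\XRep\in\{\PRep,\GRep,\CRep\}$:
  \begin{enumerate}
  \itemsep0pt
  \item[(i)] if there is a counterexample, then there is one with
    $2^{O(n\log n)}$ facts, and for some constraints $2^{\Omega(n)}$
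    facts are necessary;
  \item[(ii)] it is PSPACE-complete to decide whether $\XRep$ extends
    under $F$.
  \end{enumerate}
\end{theorem}

\subsection{Lower bounds}
Fix a deterministic polynomial-space machine for a PSPACE-complete
language. Assume that it has a unique accepting configuration
$\at{acc}$ for each input length, and that halting configurations
repeat forever. For a given input, write configurations as words of a
fixed polynomial length. The successor $\sigma(c)$ of a configuration
$c$ is given by a local rule, which we extend arbitrarily to all words
of that length. Let $\at{init}$ be the initial configuration. Choose a
polynomially bounded $m\ge3$ such that $T=2^m-2$ exceeds the running
time.

A fact $(c,t)$ stores a word $c$ and an $m$-bit number $t\le T$, with
one attribute per letter or bit. A single binary constraint creates
the conflicts
\[
\{(c,t),(\sigma(c),t+1)\}\quad(t<T)
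\qquad\text{and}\qquad
\{(\at{init},0),(\at{acc},T)\}.
\]
Facts of any other form are in no conflict. The constraint has
polynomial size. In particular, $t'=t+1$ needs only $O(m)$ symbols:
the lowest bits differ, and the bits at position $i+1$ differ iff bit
$i$ changes from $1$ to $0$.

The conflicts of the first kind form a forest, because every fact has
at most one neighbor with a larger number. Each tree has exactly one
fact with number $T$. Hence the last conflict closes a cycle iff the
machine accepts. If it rejects, all conflict graphs are forests, and
all three families extend. If it accepts, the only cycle is a hole of
odd length $2^m-1$, and no family extends. This proves
PSPACE-hardness.

Omitting the word $c$ gives a constraint of length $O(m)$ whose
conflicts form one cycle of length $2^m-1$. Every counterexample has a
cyclic priority, so it contains this whole cycle.

\subsection{Shortest odd holes}
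For the upper bounds we have to shorten a long odd hole. Pumping does
not suffice, because it may create chords between distant facts. We
use instead three results from the algorithms for recognizing perfect
graphs and odd holes.

A \emph{$W$-geodesic} from $u$ to $v$ is a shortest path among the
$u$--$v$ paths whose inner vertices lie in $W$.

A \emph{jewel} consists of a cycle $v_1v_2v_3v_4v_5$ in which
$v_1v_3$, $v_2v_4$, and $v_1v_4$ are nonedges, and a path from $v_1$
to $v_4$ with no inner vertex in $N[\{v_2,v_3,v_5\}]$.

A \emph{pyramid} is an induced subgraph that consists of a triangle
$b_1b_2b_3$, another vertex $a$, and paths $P_i$ from $a$ to $b_i$
sharing only $a$, at most one of which has length one. Let $s_i$ be
the neighbor of $a$ on $P_i$. Let $m_i$ be the vertex at distance
$\lceil|P_i|/2\rceil$ from $a$ along $P_i$, where $|P|$ denotes the
number of edges of $P$.

Every jewel and every pyramid contains an odd hole~\cite{CCLSV05}.
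Given a shortest odd hole $C$, a vertex is \emph{major} if its
neighbors on $C$ are not contained in a three-vertex subpath of
$C$. The hole is \emph{clean} if no vertex is major.

\begin{fact}[{\cite[2.1]{CCLSV05}}]\label{fact:pyramid}
  Take a pyramid with the fewest vertices in a graph, and let $W_i$ be
  the complement of $N[\{a\}\cup\{s_j,b_j\mid j\ne i\}]$. Replacing
  the part of $P_i$ from $s_i$ to $m_i$, or from $m_i$ to $b_i$, by
  any $W_i$-geodesic with the same ends gives a pyramid of the same
  size.
\end{fact}

In the next two facts, the graph has no hole of length five, no jewel,
and no pyramid, and $C$ is a shortest odd hole.

\begin{fact}[{\cite[4.1]{CCLSV05}}]\label{fact:clean}
  If $C$ is clean, then every subpath of $C$ of length less than
  $|C|/2$ is a shortest path between its ends. Replacing it by any
  shortest path with the same ends gives a clean shortest odd hole.
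\end{fact}

\begin{fact}[{\cite[Section~3]{CSSS20}}]\label{fact:heavy}
  Let $X$ be a set of major vertices, one of which is nonadjacent to
  all the others. Then $C$ has an edge such that every member of $X$
  is adjacent to one of its ends.
\end{fact}

These facts also hold in infinite graphs, because a failure would be
witnessed in a finite induced subgraph.

Let $A$ be a set of vertices of a graph with vertex set $V$. An
\emph{$A$-region} is a set of one of two kinds:
\begin{enumerate}
\itemsep0pt
\item $(V\setminus N[A'])\cup A''$, where $A',A''\subseteq A$;
\item $V\setminus\bigl(N[S]\cup(N(d_1)\cap N(d_2))\bigr)$, where
  $d_1,d,d_2\in A$, the set $W$ is a region of the first kind, and $S$
  consists of the vertices other than $d_1,d_2$ that lie on some
  $W$-geodesic from $d_1$ to $d$ or from $d$ to $d_2$.
\end{enumerate}
Every automorphism that fixes the vertices of $A$ preserves every
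$A$-region. The next lemma follows the cleaning argument
of~\cite{CSSS20} and records which sets it uses.

\begin{lemma}\label{lem:regions}
  Let $G$ be a possibly infinite graph with an odd hole. There are a
  set $A$ of at most ten vertices and at most six triples $(u,v,W)$,
  with $u,v\in A$ and $W$ an $A$-region, such that the following
  holds. Every triple has a $W$-geodesic from $u$ to $v$, and any
  choice of these geodesics, together with some vertices of $A$, forms
  an odd hole, a jewel, or a pyramid.
\end{lemma}
\begin{proof}
  A hole of length five needs no triple, and a jewel needs one. If
  there is a pyramid, take a smallest one, let $A$ consist of $a$ and
  all $s_i,m_i,b_i$, and apply Fact~\ref{fact:pyramid} six times. Each
  replacement preserves the lengths, so the ten vertices keep their
  roles.

  Assume that $G$ has none of these, and let $C$ be a shortest odd
  hole. If $C$ is clean, cut it into three paths shorter than $|C|/2$
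  and apply Fact~\ref{fact:clean} three times with $W=V$.

  Otherwise, call a subpath of $C$ between consecutive neighbors of a
  major vertex a \emph{gap} of that vertex. Choose a major vertex $x$
  and a gap $D$ of $x$ so that $D$ is as long as possible. Let
  $d_1,d_2$ be its ends, and let $E$ be the other path of $C$ between
  them. We have $|E|\ge3$ because $x$ is major. By the choice of $D$,
  \begin{itemize}
  \item[$(\dagger)$] every major vertex is adjacent to an inner vertex
    of $D$ or to both $d_1$ and $d_2$.
  \end{itemize}
  Let $d$ and $e$ be middle vertices of $D$ and $E$. They cut $D$ and
  $E$ into four \emph{halves}, each shorter than $|C|/2$. If $|D|=1$,
  one half is a single vertex.

  Apply Fact~\ref{fact:heavy} to $x$ and the major vertices
  nonadjacent to $x$. It gives a subpath $c_1c_2c_3c_4$ of $C$ such
  that all major vertices lie in $N[\{x,c_2,c_3\}]$. Let
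  $A=\{x,c_1,\dots,c_4,d_1,d_2,d,e\}$. Let $W_1$ be the complement of
  $N[\{x,c_2,c_3\}]$ together with those $c_i$ that are inner vertices
  of $D$. This region contains all inner vertices of $D$ and no major
  vertex.

  Thus $C$ is clean in the graph induced by $C$ and $W_1$. By
  Fact~\ref{fact:clean}, the halves of $D$ are $W_1$-geodesics, and
  replacing one of them by any $W_1$-geodesic with the same ends gives
  a hole containing $E$. Let $W_2$ be the region of the second kind
  defined by $d_1,d,d_2$ and $W_1$, and let $S$ be the set in its
  definition. We have just seen that $S$ contains the inner vertices
  of $D$, and that $N[S]$ contains no inner vertex of $E$. So $W_2$
  contains no major vertex by $(\dagger)$, and it contains all inner
  vertices of $E$ because $|E|\ge3$.

  Hence $C$ is clean in the graph induced by $C$, $W_1$, and
  $W_2$. Use $W_1$ for the halves of $D$ and $W_2$ for the halves of
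  $E$. The halves are shortest paths of this graph, and hence so are
  all the corresponding geodesics. Four successive applications of
  Fact~\ref{fact:clean} show that any choice of them forms an odd
  hole.
\end{proof}

\subsection{Upper bounds}
Let $G_F$ be the infinite graph of all facts that are not conflicts by
themselves, with the conflicts as edges. The conflict graphs are its
finite induced subgraphs. Let $G$ be $G_F$ or its complement.

\begin{lemma}\label{lem:orbits}
  There is a bound $L=2^{O(n\log n)}$ such that, for every set $A$ of
  at most ten vertices of $G$ and every $A$-region $W$, a $W$-geodesic
  between vertices of $A$ has at most $L$ inner vertices.
\end{lemma}
\begin{proof}
  At most $11n$ values occur in $F$ or in the facts of $A$. Consider
  the order-preserving bijections of the rationals and the
  permutations of the uninterpreted constants that fix these
  values. They induce a group of automorphisms of $G$ that fix the
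  vertices of $A$, and therefore preserve $W$.

  The orbit of a fact is determined by its relation name, by the
  position of each of its values relative to the fixed values, and by
  the comparisons among its own values. So there are at most
  $L=n\,(22n+1)^n\,n^n$ orbits.

  On a $W$-geodesic from $u\in A$, the $i$-th inner vertex is at
  distance exactly $i$ from $u$ through $W$. The group preserves this
  distance, so the inner vertices lie in distinct orbits.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:binary}]
  (i) If $\PRep$ has a counterexample, then $G_F$ or its complement
  has an odd hole. By Lemmas~\ref{lem:regions} and~\ref{lem:orbits},
  it has one with at most $6L+10$ vertices.

  If $G_F$ has any hole, take three consecutive vertices $u,w,v$ on
  it, and let $W=V\setminus N[\{w\}]$. The vertex $w$ and a
  $W$-geodesic from $u$ to $v$ form a hole with at most $L+3$
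  vertices. A diamond has four vertices. In each case
  Theorem~\ref{thm:graphs} gives a counterexample on these facts.

  (ii) A set of $6L+10$ facts uses at most $q=n(6L+10)$ values. Keep
  the constants of $F$, together with $q$ further uninterpreted values
  and $q$ rationals from each open interval delimited by the
  constants. Let $G'$ be the subgraph of $G_F$ induced by the facts
  over these values. It contains a copy of every induced subgraph of
  $G_F$ with at most $6L+10$ vertices. By the proof of (i), it
  suffices to test whether $G'$ is perfect, chordal, or a block graph.

  Name each new rational by its interval and its rank there. The
  vertices of $G'$ then have names of polynomial length, and adjacency
  is decidable in polynomial time. By Savitch's method, distances
  through a set $W$ are computable in polynomial space whenever
  membership in $W$ is. This applies to regions of the first kind, and
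  consequently to those of the second. Moving repeatedly to the least
  admissible neighbor that is closer to the target, we can also
  compute in polynomial space the $i$-th vertex of the
  lexicographically first $W$-geodesic between two vertices.

  To detect an odd hole in $G'$ or its complement, enumerate all sets
  $A$ and all triples of the form allowed in
  Lemma~\ref{lem:regions}. Take the lexicographically first
  geodesics. For each assignment of roles to these paths and to the
  vertices of $A$, check whether they form an odd hole, a jewel, or a
  pyramid. This needs only equality and adjacency tests between their
  vertices, which are recomputed on demand. A successful check implies
  an odd hole, and by Lemma~\ref{lem:regions} some check succeeds if
  there is one. By Fact~\ref{fact:spgt}, this decides whether $G'$ is
  perfect.

  Holes of any parity are detected by a reachability test for every
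  induced path $u,w,v$, as in (i). Diamonds are detected by
  enumeration.
\end{proof}

\section{Denial constraints with four atoms}\label{sec:four}
With larger conflicts, a single defect in an instance can make all its
facts neighbors, and so exclude every cyclic priority. We use this to
force counterexamples to encode computations. All conflicts in the
construction have the same size, so the result does not depend on
whether conflicts are required to be minimal.

\begin{theorem}\label{thm:four}
  It is undecidable whether $\PRep$ extends under a given set of two
  denial constraints with four atoms each, even if they use only $=$,
  $\ne$, and constants. In particular, the size of a smallest
  counterexample has no computable bound.
\end{theorem}
\begin{proof}
  We reduce the halting problem of deterministic two-counter machines
  started with zero counters~\cite{Mi67}. By inserting idle steps, we
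  may assume that a halting run has an even number $t\ge4$ of steps.

  The schema is
  $R(\at{id},\at{next},\at{state},\at{bit},c_1,c_2,c_1',c_2')$. Two
  fixed facts $s_1,s_2$ over reserved constants are \emph{special},
  and all other facts are \emph{ordinary}. For ordinary facts, write
  $f\to g$ if $f.\at{next}=g.\at{id}$. A set of ordinary facts is
  \emph{correct} if the following hold for all its members $f,g$.
  \begin{enumerate}
  \itemsep0pt
  \item If $f$ and $g$ agree on $\at{id}$ or on $\at{next}$, then
    $f=g$. Also, $f.\at{bit}\in\{0,1\}$.
  \item If $f.\at{id}=0$, then $f.\at{state}$ is initial and
    $f.c_1=f.c_2=0$. Also, $f.\at{next}=0$ iff $f.\at{state}$ is the
    halting state.
  \item If $f\to g$ and $g.\at{id}\ne0$, then their bits differ,
    $g.c_j=f.c_j'$ for $j=1,2$, and $g.\at{state}$ is the state
    prescribed by the instruction of $f.\at{state}$. Counter $j$ is
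    regarded as zero iff $f.c_j=0$.
  \item If that instruction increments counter $j$ and
    $g.\at{id}=f.c_j$, then $f.c_j'=g.\at{next}$. If it decrements a
    nonzero counter $j$ and $g.\at{next}=f.c_j$, then
    $f.c_j'=g.\at{id}$. If it leaves counter $j$ unchanged, then
    $f.c_j'=f.c_j$.
  \end{enumerate}
  The first constraint creates the conflict $\{f,g,s_1,s_2\}$ for
  distinct ordinary facts with $f\to g$. The second makes a conflict
  of any four distinct facts that include two ordinary facts forming
  an incorrect set. For an instance $I$, let $H$ be the undirected
  graph that $\to$ defines on its ordinary facts.

  Suppose that the machine halts after $t$ steps. Encode its run by a
  correct set $f_0,\dots,f_t$, where $f_i$ has identifier $i$, next
  identifier $(i+1)\bmod(t+1)$, and bit $i\bmod2$. Add $s_1$ and
  $s_2$. Then $H$ is an odd hole. Orient it cyclically, and let both
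  special facts dominate every $f_i$. This priority is locally
  acyclic. A repair that omits $s_j$ is improved by $s_j$. Any other
  repair consists of $s_1,s_2$ and a maximal independent set of $H$.
  That set is not a kernel of $H$, so the repair is not Pareto
  optimal. We have a counterexample.

  Suppose that the machine does not halt, and take any $I$ with a
  locally acyclic priority. We may assume that $I$ has a conflict, and
  hence at least four facts. If two of its ordinary facts form an
  incorrect set, then all facts are pairwise neighbors. The priority
  is then acyclic, and a Pareto-optimal repair exists by \Ax1. So
  assume that the set of all ordinary facts is correct. All conflicts
  now come from the first constraint, and $s_1,s_2\in I$.

  We claim that $H$ is bipartite. By condition~1, every cycle of $H$
  is a directed cycle of $\to$. If it avoids the identifier $0$, then
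  its bits alternate and its length is even. Otherwise write it as
  $f_0\to\dots\to f_\ell\to f_0$ with $f_0.\at{id}=0$. By induction on
  $i$, the fact $f_i$ holds the state after $i$ steps, and
  $f_i.c_j=f_v.\at{id}$, where $v\le i$ is the value of counter $j$ at
  that time. The inductive step uses condition~4 with $g=f_v$ for an
  increment and with $g=f_{v-1}$ for a decrement. Since
  $f_\ell.\at{next}=0$, the machine halts; a contradiction.

  Both sets $I\setminus\{s_j\}$ are repairs. If neither is Pareto
  optimal, then each special fact dominates a member of every
  conflict. Let $Z$ be the set of ordinary facts that dominate a
  special fact. Take $y\in Z$ and a neighbor $z$ of $y$ in $H$. The
  priority is acyclic on the conflict $\{y,z,s_1,s_2\}$, so one of its
  members dominates none of the others. This member can only be $z$.
  Hence $z\notin Z$ and $y$ blocks $z$.

  By Fact~\ref{fact:bg}, the bipartite graph $H-N[Z]$ has a kernel
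  $K$. The set $J=\{s_1,s_2\}\cup Z\cup K$ is consistent. Every
  $y\in I\setminus J$ is blocked in $H$ by some $x\in J$, and it
  dominates no member of the conflict $\{y,x,s_1,s_2\}$. So $J$ is a
  Pareto-optimal repair, and there is no counterexample.

  Finally, a computable bound would make the problem decidable, by
  enumerating the instances of bounded size up to renaming of values.
\end{proof}

\section{Related work}\label{sec:related}
We discuss work on priorities in databases first, and then the graph
theory on which our proofs rely.

The three families and the axioms come from~\cite{StChMa12}, which
suggests that cyclic priorities may require a weaker form of
monotonicity. Our results say for which constraints this happens
already on locally acyclic priorities. Later work classifies repair
checking~\cite{FaKiKo15} and studies the uniqueness of preferred
repairs~\cite{KiLiPe17}, in both cases for acyclic priorities.
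In~\cite{BiBo20}, Bienvenu and Bourgaux identify Pareto-optimal
repairs with stable extensions of argumentation frameworks. For binary
conflicts this is the correspondence with kernels that we use.

In~\cite{BBIJ25}, Bienvenu, Bourgaux, Inoue, and Jean consider cycles
produced by preference rules. They study whether a set of rules always
yields an acyclic relation, and they propose ways of removing
cycles. We keep the cycles, and we ask for which constraints all
stated preferences can be respected.

In~\cite{LiKiRo20}, Livshits, Kimelfeld, and Roy prove that a repair
with the fewest deletions is computable in polynomial time for
simplifiable FDs, and that the problem is APX-complete otherwise. The
idea of analyzing minimal left-hand sides once simplification stops is
theirs. Section~\ref{sec:fd} gives their class a description free of
complexity assumptions: its members are exactly the sets of FDs whose
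conflict graphs are all perfect.

The link between kernels and perfect graphs was conjectured by Berge
and Duchet. It follows from~\cite{BoGu96,CRST06}, and the kernel-free
orientations of odd holes and antiholes are classical. The connection
between kernels of line graphs and stable matchings is due to
Maffray~\cite{Ma92}. Pass-Lanneau, Igarashi, and
Meunier~\cite{PaIgMe18} compute kernels in several classes of perfect
graphs, and Cs\'aji~\cite{Cs26} shows that the task is PPAD-hard in
perfect graphs in general. The algorithm of Theorem~\ref{thm:fd}(ii)
thus needs more than perfection.

Facts~\ref{fact:pyramid}--\ref{fact:heavy} and the longest-gap
argument were developed in~\cite{CCLSV05,CSSS20} for algorithms on
finite graphs. Bounding distances by counting orbits is standard for
sets with atoms~\cite{Bo19}, and the hardness proof in
Section~\ref{sec:binary} follows the usual pattern for succinct
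graphs~\cite{PaYa86}. To our knowledge, it was not previously known
that one can decide whether all conflict graphs of a set of binary
denial constraints are perfect.

\section{Conclusions and future work}\label{sec:future}
We have determined when acyclicity can be weakened to local acyclicity
without losing the axioms of prioritized repairing.
Table~\ref{tab:summary} summarizes the results for Pareto-optimal
repairs. For the other two families the middle row is the same, and
under FDs they extend only when there is at most one key and no other
dependency.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|}
\hline
Constraints & Does $\PRep$ extend? & Smallest counterexample\\
            &                      & (worst case)\\
\hline\hline
FDs & iff simplifiable & $7$ facts\\
\hline
binary denial & PSPACE-complete & $2^{\Omega(n)}$ to $2^{O(n\log n)}$ facts\\
\hline
four-atom denial & undecidable & no computable bound\\
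\hline
\end{tabular}
\caption{\label{tab:summary}Extending Pareto-optimal repairs to locally
  acyclic priorities.}
\end{table}

Two questions remain open. We do not know whether the problem is
decidable for constraints with three atoms. Also, our repairing
algorithm for simplifiable FDs needs a total priority. For a partial
locally acyclic priority a Pareto-optimal repair still exists, but we
do not know whether it can always be found in polynomial time.

\end{document}
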